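# A Sharp Threshold for Greedy Maximization of Anticoordination in Dense Bipartite Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planner who fixes the actions of a limited number of agents on one side of a bipartite anti-coordination game. The aim is to maximize the expected number of edges that are inactive once the other agents have eliminated their dominated actions. Payoff constants are independent, and that of an agent of degree $d$ is uniform on $[1/d,1)$. Das and Eksin stated that this maximum anti-coordination (MAC) objective is submodular on dense networks, and deduced a $1-1/e$ guarantee for greedy selection. We show that both statements fail, and we replace them with a sharp threshold. Define the load as the largest sum of reciprocal degrees over the neighborhood of a controllable agent. If the load is at most $\rho<1$ and the minimum degree is large in terms of $\rho$, then greedy selection on the realized constants attains, for every budget, a fraction $(1-\rho)/(1+2\rho)$ of the expected value of the best fixed control set. This exceeds $1-1/e$ for $\rho\le 0.16$. The worst-case ratio is at most $\max\{1-\rho,0\}$, so the bound is tight within a factor of three and the threshold is exactly $\rho=1$. For every load bound $\rho>1$, approximating the optimum within $n^{1/7}$ is NP-hard on $n$-agent networks of minimum degree at least $n^{1/7}$.

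## I. Introduction

Anti-coordination games describe settings in which an action loses its appeal as more of one's neighbors adopt it. Examples are entering a crowded market and forgoing precautions during an epidemic [2], [3]. Individual reasoning need not resolve such conflicts, and two neighbors may both remain willing to take the attractive action.

A planner can respond by holding a few agents at the less attractive action and letting the others react. Eksin and Paarporn [2] studied this intervention for agents who iteratively eliminate dominated actions. Das and Eksin [1] posed the budgeted version, MAC. Their main theorem [1, Thm. 3] states that the objective is submodular in expectation on dense bipartite networks under one-sided control. They conclude that greedy selection has ratio $1-1/e$ [1, Thm. 4].

We work in the same model, with the distribution of payoff constants used in their proof. Their theorem is false as stated: on balanced complete bipartite networks, the submodular inequality fails by a constant fraction of all edges (Theorem 2). We prove a replacement in terms of the *load* of the network (Definition 1).

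- If the load is at most $\rho<1$ and the degrees are large enough, the learning dynamics multiply the size of any control set by at most $(1+2\rho)/(1-\rho)$ in expectation (Theorem 3). Greedy selection then has a constant guarantee, which tends to $1$ as $\rho\to0$ (Theorem 4).
- On networks with load at most $\rho$ and arbitrarily large minimum degree, greedy selection has no guarantee above $\max\{1-\rho,0\}$ (Theorem 5).
- For any load bound $\rho>1$, the optimal expected value is NP-hard to approximate within a polynomial factor, even on dense bipartite networks (Theorem 1). The hardness result in [1] concerns exact optimization on general graphs with prescribed constants.

Apart from [1] and [2], the nearest literature is on influence maximization and on targeting in supermodular games [4]–[8]. Expected influence is submodular when the local activation probabilities are [4], [5]. Strong inapproximability is known without that property [6], and the effect of undirected edges on greedy seeding in submodular models is studied in [7]. In MAC, the activation probabilities on the uncontrolled side are convex and are tied to the degrees, so these results do not locate the threshold. Our comments on [1] refer to its 2022 arXiv text. We have not examined the later journal version.

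We bound the cascade by counting, from both sides of the network, the edges whose uncontrollable endpoint decides first. Counting edges along an activation order is standard in target set selection [10]. Freezing an agent to gain independence is the cavity argument familiar from message passing [11]. A direct count loses a logarithm of the degree. We remove that loss by counting only the edges at a random set of agents, sampled with weights given by a proportional allocation in the sense of [12].

Our negative results use a network in which one group of agents sets off many blocks in succession. This construction was suggested by spatial coupling in coding theory [13]. The hardness proof also uses the known idea of simulating Boolean gates by threshold cascades [9].

## II. Network anti-coordination game

The network is a bipartite graph with sides $S_0,S_1$, edge set $E$ and $n$ agents. Agent $i$ has neighborhood $n(i)$ and degree $d_i$, and the minimum degree is $\delta\ge2$. As in [1], *dense* means that $\delta$ is large. Agent $i$ chooses $a_i\in[0,1]$ and receives
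$$a_i\Big(1-c_i\sum_{j\in n(i)}a_j\Big).$$
Except in Remark 1, the constants $c_i$ are independent and $c_i$ is uniform on $[1/d_i,1)$. These are the *well-behaved* instances of [1]. Only agents of $S_0$ can be controlled.

**Definition 1.** The *load* of the network is $\max_{v\in S_0}\sum_{w\in n(v)}1/d_w$.

If the load is at most $\rho$, exchanging the order of summation gives
$$\sum_{w\in S_1}\frac{|n(w)\cap Y|}{d_w}\le\rho|Y|\qquad\text{for all }Y\subseteq S_0.\tag{1}$$

**Example 1.** Let $S_0$ be the sick and $S_1$ the healthy members of a contact network, and let action $0$ mean isolation. If degrees are constant on each side, the load is $|S_1|/|S_0|$. It is below one exactly when the planner acts on the larger group.

## III. Local learning dynamics

Agents in the control set $X\subseteq S_0$ always play $0$. The others start *undecided*, at some action in $(0,1)$, and update simultaneously:
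$$a_i^t=1\ \text{ if }\ c_i\sum_{j\in n(i)}\lceil a_j^{t-1}\rceil<1,\qquad a_i^t=0\ \text{ if }\ c_i\sum_{j\in n(i)}\lfloor a_j^{t-1}\rfloor\ge1 .$$
An agent that meets neither condition is undecided.

By induction on $t$, agents of $S_0$ can decide only on $0$, agents of $S_1$ can decide only on $1$, and decisions are permanent (see also [1, Lemma 2]). Put $\tau_i=\lceil1/c_i\rceil\in\{2,\dots,d_i\}$, and regard controlled agents as decided at time $0$. The dynamics then read as follows.

- An agent $v\in S_0\setminus X$ decides one step after at least $\tau_v$ of its neighbors have decided.
- An agent $w\in S_1$ decides one step after fewer than $\tau_w$ of its neighbors remain undecided.

For integers $1\le k\le d_i$ and $2\le j\le d_i$, and for $x\in[0,1]$, we have
$$\mathbb P(\tau_i>k)=\frac{d_i-k}{k(d_i-1)},\qquad \mathbb P(\tau_i=j)=\frac{d_i}{(d_i-1)j(j-1)},\qquad x-\frac1{d_i}\le\mathbb P(c_i<x)\le x.\tag{2}$$
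Let $Z=Z(X)\subseteq S_0$ be the final set of agents playing $0$. It contains $X$ and is increasing in $X$.

To *freeze* some uncontrolled agents is to forbid them to decide. The frozen run does not depend on their constants. It agrees with the true run until one of them decides there, and every agent that decides in the frozen run also decides in the true run.

Write $j_w=|n(w)\cap X|$. We call $w\in S_1$ *triggered* if it decides at the first step, that is, if $\tau_w>d_w-j_w$. These events are independent.

**Lemma 1.** (a) If at most one agent is triggered, then $Z=X$. Hence $\mathbb E|Z|\le|X|+|S_0|\mu^2/2$, where $\mu$ is the expected number of triggered agents.

(b) Let the load be at most $\rho$. Suppose that the agents of $U\subseteq S_1$ have degree at least $t$, and that their neighborhoods together contain $s\le t/2$ controlled agents. Then the expected number of triggered agents in $U$ is at most $4\rho s/t$.

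*Proof.* Part (a) holds because $\tau_v\ge2$ and the expected number of triggered pairs is at most $\mu^2/2$. For (b), agent $w$ is triggered with probability $j_w/((d_w-j_w)(d_w-1))\le4j_w/(td_w)$. Now apply (1). ∎

We use the following Chernoff bounds for a sum $Q$ of independent indicators with mean $\mu$. For $0<x\le1$,
$$\mathbb P(Q\le(1-x)\mu)\le e^{-x^2\mu/2},\qquad \mathbb P(Q\ge(1+x)\mu)\le e^{-x^2\mu/3}.$$
Here $\mu$ may be replaced by a lower and an upper bound on the mean, respectively. Also, $\mathbb P(Q\ge T)\le2^{-T}$ for $T\ge6\mu$.

## IV. Maximum anti-coordination problem

An edge is *inactive* if one of its endpoints ends at action $0$. The number of inactive edges and its expectation are
$$f(X)=\sum_{v\in Z(X)}d_v,\qquad F(X)=\mathbb Ef(X).$$
For a budget $1\le r\le|S_0|$, the MAC optimum is
$$\mathrm{OPT}=\max\{F(X):X\subseteq S_0,\ |X|=r\}.$$
This is the benchmark in the proof of [1, Thm. 4].

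**Theorem 1.** Fix $\rho>1$. It is NP-hard to approximate $\mathrm{OPT}$ within a factor $n^{1/7}$ on bipartite networks with load at most $\rho$ and minimum degree at least $n^{1/7}$.

The proof uses the construction of Section VI and is given in the Appendix.

## V. Average cascade size in dense bipartite networks

Greedy selection starts from $G_0=\emptyset$ and forms $G_{j+1}$ by adding an agent $v\in S_0\setminus G_j$ that maximizes $f(G_j\cup\{v\})$. *Averaged* greedy selection does the same with $F$, and produces sets $\bar G_j$. The first rule is the one defined in [1], and the second is the one analyzed there. We treat both, with arbitrary tie-breaking.

A set function $F$ is submodular if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B$. In our model $F(\emptyset)=0$.

**Theorem 2.** If $d$ is a sufficiently large multiple of $8$, then on $K_{d,d}$ there are disjoint sets $A,B\subseteq S_0$ with
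$$F(A\cup B)\ge F(A)+F(B)+|E|/120 .$$

*Proof.* By symmetry, $F(X)=d^2\varphi(|X|/d)$ for a function $\varphi$ depending on $d$. If $|X|=d/8$, the expected number of triggered agents is $d/(7(d-1))$. Lemma 1(a) gives
$$\varphi(1/8)\le1/8+1/98+o(1).$$
If $|X|=d/2$, the number of triggered agents is binomial with parameters $d$ and $1/(d-1)$. It is at least two with probability $1-2/e+o(1)$. Independently, each uncontrolled $v\in S_0$ has $\tau_v=2$ with probability at least $1/2$. Therefore
$$\varphi(1/2)\ge1/2+(1-2/e)/4-o(1).$$
For large $d$ it follows that
$$[\varphi(1/2)-2\varphi(1/4)]+2[\varphi(1/4)-2\varphi(1/8)]=\varphi(1/2)-4\varphi(1/8)>1/40 .$$
One of the two brackets exceeds $1/120$. ∎

One step that fails in [1] is the proof of its Proposition 1. A probability of order $k^{-2}$ appears there, where $k$ counts the neighbors of $w$ outside the zero set. It is bounded by $O(d_w^{-2})$ on the grounds that $k\le d_w$, but that inequality points the other way.

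**Remark 1.** Submodularity also fails if all $c_i$ are uniform on $[0,1]$, as in the simulations of [1]. Fix $b\ge2$, and let $\ell(a)$ be the expected number of edges that stay active in $K_{a,b}$ without control, where $|S_0|=a$. Controlling an agent has the same effect on the others as deleting it, so $F(X)=ab-\ell(a-|X|)$. Submodularity on $K_{32b,b}$ would make $\ell$ convex on $\{0,\dots,32b\}$.

We have $\ell(0)=0$. Also $\ell(b)\ge b^2(1-1/b)^{2b}\ge b^2/16$, because nobody decides when all $c_i\ge1/b$. Convexity would thus give $\ell(32b)\ge2b^2$. However, $J\sim\mathrm{Bin}(a,1/b)$ agents of $S_0$ have $c_v<1/b$ and play $1$ from the first step on. Each agent of $S_1$ therefore avoids $0$ with probability at most $\mathbb E[2/(J+1)]\le2b/(a+1)$. Hence $\ell(a)<2b^2$ for all $a$, a contradiction.

Our main result takes the place of submodularity.

**Theorem 3.** For every $\rho\in(0,1)$ there is $\delta_0(\rho)$ with the following property. In every bipartite network with load at most $\rho$ and minimum degree at least $\delta_0(\rho)$, every $X\subseteq S_0$ satisfies
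$$\mathbb E|Z(X)|\le\kappa|X|,\qquad\text{where }\ \kappa=\frac{1+2\rho}{1-\rho}.$$

The number of agents, the maximum degree and the size of $X$ are unrestricted.

We prepare the proof with four lemmas. Fix $X$ and a small $\varepsilon>0$ such that
$$\lambda:=\frac{1-\varepsilon}{(1+\varepsilon)^3}>\rho .$$
Throughout, $\delta$ is sufficiently large in terms of $\varepsilon$ alone. The first lemma supplies deterministic weights.

**Lemma 2.** There is $p\in[0,1]^{S_0}$, vanishing on $X$, such that
$$P_w=\max\Big\{1,\sum_{v\in n(w)}p_v\Big\}\qquad\text{and}\qquad Y=\{v\in S_0:p_v<1\}$$
satisfy
$$\sum_{w\in n(v)}\frac{p_v}{P_w}\le\lambda\quad(v\in S_0),\qquad|Y\setminus X|\le\frac\rho\lambda|Y|,\qquad|Y|\le\frac{\lambda}{\lambda-\rho}|X| .$$

*Proof.* Set $p_v=0$ on $X$. By Brouwer's theorem, the equations
$$p_v=\min\Big\{1,\ \lambda\Big/\sum_{w\in n(v)}P_w^{-1}\Big\},\qquad v\notin X,$$
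have a solution in the unit cube. It satisfies the first inequality, with equality for $v\in Y\setminus X$.

For $w\in S_1$, let $j=|n(w)\cap Y|$ and $s_w=\sum_{v\in n(w)\cap Y}p_v\le j$. If $s_w>0$, then
$$\frac{s_w}{P_w}\le\frac{s_w}{s_w+d_w-j}\le\frac j{d_w}.$$
Summing the equalities over $Y\setminus X$ and using (1), we obtain $\lambda|Y\setminus X|=\sum_ws_w/P_w\le\rho|Y|$. The last claim follows because $X\subseteq Y$. ∎

We generate the constants on $S_0$ as follows. Draw independent variables $\xi_v$, uniform on $(0,1)$. If $\xi_v\ge1/d_v$, put $c_v=\xi_v$. Otherwise call $v$ *marked* and draw $c_v$ afresh, uniformly from $[1/d_v,1)$. The constants have the required law, and the marks are independent of the constants. In particular, the marks are independent of $Z$.

Let $R=\{v:\xi_v<p_v\}$. This set contains $S_0\setminus Y$ and is disjoint from $X$. Call an edge $(v,w)$ *leading* if $v\in R$, agent $w$ decides, and $v$ decides either strictly later or never. Let $\Lambda$ be the number of leading edges, and put
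$$\Theta=\mathbb E\sum_{v\in R\cap Z}\frac1{c_v},\qquad z=\mathbb E|Z\setminus Y| .$$
We first count leading edges from $S_0$.

**Lemma 3.** $\mathbb E\Lambda\ge(1-\varepsilon)\Theta+\frac32z$.

*Proof.* Every $v\in R\cap Z$ has at least $\tau_v\ge1/c_v$ leading edges. This accounts for the contribution of the agents in $Y$.

Let $v\notin Y$ and $d=d_v$. Freeze $v$, and condition on the final number $m$ of its decided neighbors in the frozen run. This number is independent of $c_v$. In the true run, $v\in Z$ exactly when $\tau_v\le m$. Otherwise the two runs agree and $v$ has $m$ leading edges.

The case $m=0$ contributes nothing to either side. For $m\ge1$, put
$$\pi=\mathbb P(\tau_v\le m)=\frac{d-d/m}{d-1},\qquad\theta=\mathbb E\big[c_v^{-1}\mathbb 1(\tau_v\le m)\big]=\frac d{d-1}\ln m .$$
The density of $1/c_v$ is decreasing, so $\mathbb E[\tau_v-1/c_v\mid\tau_v]\ge1/2$. By (2), the expected number of leading edges at $v$ is therefore at least
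$$\theta+\frac\pi2+\frac{d-m}{d-1}.$$
If $m\le\sqrt d$, the last term is at least $\pi$. If $m>\sqrt d$, then $\varepsilon\theta\ge\frac\varepsilon2\ln\delta\ge1\ge\pi$. In both cases the expression is at least $(1-\varepsilon)\theta+\frac32\pi$. Average over $m$ and sum over $v$. ∎

To count from $S_1$, define
$$h_w=|n(w)\cap R|,\qquad k_w=|(n(w)\cap R)\setminus Z|,\qquad g_w=\sum_{i=\max\{k_w+1,2\}}^{h_w}\frac1i .$$

**Lemma 4.** $\mathbb E\Lambda\le(1+\varepsilon)\big(\sum_{w\in S_1}\mathbb Eg_w+\rho|Y|\big)$.

*Proof.* Freeze $w$, and let $k'$ be the number of agents of $n(w)\cap R$ that never decide in the frozen run. Then $k_w\le k'\le h_w$. In the true run, $w$ can decide only if $\tau_w>k'$. If it does decide, it has at most $\min\{\tau_w-1,h_w\}$ leading edges.

The pair $(k',h_w)$ is independent of $c_w$. By (2), the conditional expected number of leading edges at $w$ is at most
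$$\sum_{i=\max\{k'+1,2\}}^{h_w}(i-1)\mathbb P(\tau_w=i)+h_w\mathbb P(\tau_w>h_w)\le\frac{d_w}{d_w-1}\Bigg(\sum_{i=\max\{k'+1,2\}}^{h_w}\frac1i+1-\frac{h_w}{d_w}\Bigg).$$
In every realization, the last sum is at most $g_w$, and $d_w-h_w\le|n(w)\cap Y|$. Take expectations, sum over $w$ and apply (1). ∎

It remains to compare $g_w$ with the constants of the neighbors of $w$. Let
$$u_w=\sum_{v\in n(w)\cap R\cap Z}\frac{p_v}{P_wc_v},$$
and let $b_w$ be the number of marked agents in $n(w)\cap R\cap Z$. Call $w$ *near* if $P_w<\sqrt{d_w}$, and *far* otherwise.

**Lemma 5.** For every $w\in S_1$,
$$\mathbb Eg_w\le(1+\varepsilon)^2\,\mathbb Eu_w+\tfrac14\mathbb Eb_w+\begin{cases}1.05&\text{if $w$ is near},\\ \varepsilon\,\mathbb E|n(w)\cap Z|/d_w&\text{if $w$ is far}.\end{cases}$$

The proof is given in the Appendix.

### A. Proof of Theorem 3

We sum Lemma 5 over $w$, one term at a time.

- Lemma 2 gives $\sum_w\mathbb Eu_w\le\lambda\Theta$.
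- Agent $v$ has $d_v$ neighbors and is marked with probability $1/d_v$, independently of $Z$. Hence $\sum_w\mathbb Eb_w\le\mathbb E|Z\setminus X|\le z+\rho|Y|/\lambda$.
- A near agent has fewer than $\sqrt{d_w}$ neighbors outside $Y$. By (1), there are at most $(1+\varepsilon)\rho|Y|$ near agents.
- By (1), the error terms of the far agents add up to at most $\varepsilon\rho(z+|Y|)$.

Since $\lambda=1-O(\varepsilon)$, Lemmas 3 and 4 now give
$$(1-\varepsilon)\Theta+\tfrac32z\le(1+\varepsilon)^3\lambda\Theta+\big(\tfrac14+O(\varepsilon)\big)z+\big(\tfrac14+1.05+1+O(\varepsilon)\big)\rho|Y|,$$
with absolute implied constants. The terms in $\Theta$ cancel by the choice of $\lambda$. Thus $z\le(1.84+O(\varepsilon))\rho|Y|$, and Lemma 2 yields
$$\mathbb E|Z|-|X|\le z+|Y\setminus X|\le(2.84+O(\varepsilon))\frac{\rho\lambda}{\lambda-\rho}|X| .$$
For $\varepsilon$ small enough in terms of $\rho$, the right side is at most $\frac{3\rho}{1-\rho}|X|=(\kappa-1)|X|$. ∎

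### B. Performance guarantee for greedy selection

**Theorem 4.** Suppose that the load is at most $\rho<1$ and the minimum degree is at least $\delta_0(\rho)$. For every budget $r$ and every realization of the constants,
$$f(G_r)\ge\frac{1-\rho}{1+2\rho}\,\mathrm{OPT}.$$
The same bound holds for a set of $r$ agents of largest degree in $S_0$. With $s=\sqrt{3\rho/(1-\rho)}$, averaged greedy selection satisfies
$$F(\bar G_r)\ge\max\Big\{1-\frac1e,\ \frac{1-s}{1+s}\Big\}\,\frac{1-\rho}{1+2\rho}\,\mathrm{OPT}.$$

*Proof.* Order $S_0$ by degree, $d_{(1)}\ge d_{(2)}\ge\cdots$, and put $d_{(i)}=0$ for $i>|S_0|$. Let $D_j=d_{(1)}+\dots+d_{(j)}$. If $|X|=r$, then $|Z|\ge r$, so the average degree in $Z$ is at most $D_r/r$. Theorem 3 therefore gives $\mathrm{OPT}\le\kappa D_r$. This proves the claim for the agents of largest degree.

We show by induction that $f(G_j)\ge D_j$. If $Z(G_j)$ contains the first $j+1$ agents, then already $f(G_j)\ge D_{j+1}$. Otherwise, adding a missing one gains at least $d_{(j+1)}$. This proves the first bound.

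For averaged greedy selection, let $\pi_v=\mathbb P(v\in Z(\bar G_j))$. Adding $v$ gains at least $d_v(1-\pi_v)$. Averaging over the first $r$ agents shows that the best gain is at least $(D_r-F(\bar G_j))/r$. Iterating gives $F(\bar G_r)\ge(1-1/e)D_r$.

Now suppose $s<1$. Theorem 3 gives $\sum_{v\notin\bar G_j}\pi_v\le s^2j$, so at most $(1+s)j$ agents have $\pi_v>s$. The best gain is thus at least $(1-s)d_{(\lfloor(1+s)j\rfloor+1)}$. Summing over $j=0,\dots,r-1$, we obtain
$$F(\bar G_r)\ge\frac{1-s}{1+s}\int_0^{(1+s)r}d_{(\lfloor x\rfloor+1)}\,dx\ge\frac{1-s}{1+s}D_r .\qquad∎$$

The first ratio exceeds $1-1/e$ when $\rho<1/(3e-2)\approx0.162$.

**Remark 2.** There is also a bound for any load $\rho$ when $r\le\delta/2$. Lemma 1 gives $\mathbb E|Z|\le(1+8\rho^2rn/\delta^2)r$ for $|X|=r$, and the proof above then gives $f(G_r)\ge\mathrm{OPT}/(1+8\rho^2rn/\delta^2)$. The load never exceeds $n/\delta$. Hence greedy selection is asymptotically optimal when $\delta=\Omega(n)$ and $r=o(n)$.

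## VI. Worst-case networks

Fix $\varepsilon\le1/10$ with $1/\varepsilon$ an integer. Let $M,L,a$ be positive integers, where $a\ge2^{L+2}LM^2$ is a multiple of $2^L/\varepsilon$. A *stage of size $a$* has four parts.

- The *input* is a set $I\subseteq S_0$ of $32Ma/\varepsilon$ agents.
- The *blocks* $A_1,\dots,A_L\subseteq S_0$ have $a$ agents each. Block $A_i$ is divided into $2^i$ equal *cells*, indexed by $\{0,1\}^i$.
- The sets $B_1,\dots,B_L\subseteq S_1$ have $(1+5\varepsilon)a$ agents each. Every agent of $B_i$ is joined to all of $A_i$.
- For each $\sigma\in\{0,1\}^L$ there are $32Ma2^{-L}$ *relays* in $S_1$. They are joined to all of $I$ and to the $L$ cells indexed by the nonempty prefixes of $\sigma$.

There are $32Ma$ relays, each of degree at least $|I|$. Together they add at most $\varepsilon$ to the load at any agent.

**Lemma 6.** There are $\gamma>0$ and $M_0$, depending only on $\varepsilon$, such that the following holds for $M\ge M_0$. Let a stage be part of a network in which any additional neighbors of its $S_1$-agents are controlled. Then, with probability at least $1-Le^{-\gamma M}$,
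$$|I\setminus Z|\le2LM\quad\Longrightarrow\quad|A_i\setminus Z|\le2M\ \text{ for all }i .$$

The proof is given in the Appendix. The cost of the input does not grow with $L$, and this is what we exploit.

**Theorem 5.** For all $\rho>0$ and $\eta>0$, there are bipartite networks with load at most $\rho$ and arbitrarily large minimum degree, and budgets $r$, such that
$$\max\{\mathbb Ef(G_r),\,F(\bar G_r)\}\le\big(\max\{1-\rho,0\}+\eta\big)\,\mathrm{OPT}.$$

*Proof.* We may assume $\rho\le1$. Take $\varepsilon<\rho/2$ small and put $L=M^2$. Choose $M\ge\max\{M_0,\varepsilon^{-2}\}$ so large that $Le^{-\gamma M}\le\varepsilon$. These parameters stay fixed while $a$ grows.

*The core.* Take a stage of size $a$, and put $b=\lceil(1+5\varepsilon)a/(\rho-2\varepsilon)\rceil$. Join each $B_i$ completely to a new set $A_i'\subseteq S_0$ of $b-a$ agents. The resulting *core* has load at most $\rho-\varepsilon$ and has $n_0=\Theta(a)$ agents. Let $X^*=I\cup\bigcup_iA_i'$ and $r=|X^*|$. For large $a$,
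$$\frac r{Lb}\le1-\frac ab+\frac{32}{\varepsilon M}\le1-\rho+O(\varepsilon).\tag{3}$$

*Decoys.* Add $q$ *decoys* to $S_0$, where $q$ is large in terms of $a$. Add to $S_1$ a set of $D=2n_0/\varepsilon$ *dummies* joined to all of $S_0$, and $2n_0$ further dummies joined to the decoys only. For large $q$, the load is at most $\rho$ and the minimum degree is at least $a$.

Core agents of $S_0$ now have degree in $[D,D+n_0]$, and decoys have degree $D+2n_0=(1+\varepsilon)D$. Lemma 6, applied with control set $X^*$, gives
$$\mathrm{OPT}\ge(1-\varepsilon)L(b-2M)D.\tag{4}$$

*The greedy choices.* Let $\mathcal E_1$ be the event that every dummy has $\tau_w\le d_w-2n_0$. On $\mathcal E_1$, no dummy decides under any control set of size at most $r$. Indeed, before the first dummy decides, only core agents and controlled agents play $0$, and there are at most $2n_0$ of them. In particular, $f=O(a^2)$ on $\mathcal E_1$. For fixed $a$, (2) shows that $\mathcal E_1$ fails with probability $O(q^{-2})$, while $|E|=O(q)$. For large $q$, its failure thus affects expected values by at most $1$.

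Let $\mathcal E_2$ be the event that at most one core agent of $S_1$ has $\tau_w=d_w$. There are $O(a)$ such agents, and each has this property with probability at most $(a-1)^{-2}$. Hence $\mathcal E_2$ fails with probability $O(a^{-2})$, which affects expected values by $O(1)$.

On $\mathcal E_1\cap\mathcal E_2$, Lemma 1(a) gives $Z(X)=X$ whenever $|X|\le r$ and $X$ contains at most one core agent. On this event, adding a decoy to a set of decoys is better than adding a core agent by at least $n_0$. In expectation it is better by at least $n_0-O(1)$. So $G_r$ consists of decoys on $\mathcal E_1\cap\mathcal E_2$, and $\bar G_r$ consists of decoys. Both rules have expected value at most $(1+\varepsilon)Dr+O(1)$. By (3) and (4), this is at most $(1-\rho+O(\varepsilon))\mathrm{OPT}$. ∎

## VII. Conclusion

We studied MAC on dense bipartite networks with one-sided control and uniformly distributed well-behaved constants. The expected objective is not submodular, but a load below one limits the expected size of every cascade. For a load bound $\rho<1$ and large minimum degree, the worst-case ratio of greedy selection on the realized constants lies between $(1-\rho)/(1+2\rho)$ and $1-\rho$. For $\rho\ge1$ it is zero, and for $\rho>1$ the optimum is NP-hard to approximate within $n^{1/7}$.

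We have not determined the exact ratio below the threshold. We also leave open whether another efficient algorithm has a constant guarantee at load one, a case that includes regular networks.

## VIII. Appendix

### A. Proof of Lemma 5

We drop the subscript $w$. List the numbers $p_v/(P\xi_v)$, for $v\in n(w)\cap R$, as $y_1\ge\dots\ge y_h$. All of them exceed $1/P$. Exactly $h-k-b$ agents of $n(w)\cap R\cap Z$ are unmarked, and these have $c_v=\xi_v$. Therefore
$$u\ge\sum_{i=k+b+1}^hy_i.\tag{5}$$
If $P>1$ and $y\ge1/P$, then
$$Q(y):=\#\{i:y_i>y\}=\#\{v\in n(w):\xi_v<p_v/(Py)\}$$
is a sum of independent indicators with mean $1/y$.

**Case 1: $w$ is near.** If $P=1$, then $\mathbb Eg\le\mathbb Eh\le1$ and we are done. Let $P>1$. At most $b$ terms of $g$ have $i\le k+b$. Their sum is at most $b/4+1/3$, because only the terms $1/2$ and $1/3$ exceed $1/4$. By (5),
$$g\le u+\frac b4+\frac13+\sum_{i=2}^h\Big(\frac1i-y_i\Big)^+ .$$
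The last sum equals
$$\int_0^{1/2}\#\{i:2\le i\le h,\ y_i\le y<1/i\}\,dy .$$
The integrand vanishes for $y\le1/P$. For larger $y$, each index counted satisfies $Q(y)<i<1/y$, so the integrand is at most $(1/y-Q(y))^+$. Its expectation is at most
$$\tfrac12\mathbb E|Q(y)-1/y|\le\tfrac12\sqrt{\operatorname{Var}Q(y)}\le\tfrac12y^{-1/2}.$$
The integral thus has expectation at most $2^{-1/2}$, and $1/3+2^{-1/2}<1.05$.

**Case 2: $w$ is far.** Put $K=\lceil\ln^2d\rceil$. Let $\mathcal B$ be the event that $h<P/2$, or that $(1+\varepsilon)y_i<1/i$ for some $K<i\le h$. This event depends only on $(\xi_v)_{v\in n(w)}$.

Fix $i>K$ and let $y=1/((1+\varepsilon)i)$. If $i\le h$ and $y_i<y$, then $y>1/P$ and $Q(y)<i$, whereas $\mathbb EQ(y)=(1+\varepsilon)i$. Also $\mathbb Eh=P\ge\sqrt d$. The Chernoff bound gives
$$\mathbb P(\mathcal B)\le e^{-\sqrt d/8}+de^{-\varepsilon^2K/4}\le d^{-3}.$$

Suppose that $\mathcal B$ does not occur. Then $h\ge\sqrt d/2$, so $\sum_{i\le K}1/i\le\varepsilon\sum_{K<i\le h}1/i$ for large $d$. Whether or not $k<K$, it follows that
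$$g\le(1+\varepsilon)\sum_{i=\max\{k,K\}+1}^h\frac1i\le(1+\varepsilon)\Big(\frac bK+(1+\varepsilon)u\Big)\le\frac b4+(1+\varepsilon)^2u .$$
The middle step bounds the terms with $i\le k+b$ by $1/K$ and applies (5) to the others.

It remains to bound $\mathbb E[g\,\mathbb 1_{\mathcal B}]$. Let $\mathcal H$ be the event that $n(w)\cap Z\ne\emptyset$. Then $g\le d\,\mathbb 1_{\mathcal H}$. We claim that
$$\mathbb P(\mathcal B\cap\mathcal H)\le2\,\mathbb P(\mathcal B)\,\mathbb P(\mathcal H).\tag{6}$$
This is immediate if $n(w)$ meets $X$. Otherwise, freeze all of $n(w)$. Let $\mathcal T$ be the event that some agent of $n(w)$ ends the frozen run with at least two decided neighbors. Then $\mathcal T$ is independent of $\mathcal B$. Considering the first agent of $n(w)$ to decide in the true run shows that $\mathcal H\subseteq\mathcal T$.

Given a frozen run in which $\mathcal T$ occurs, choose such an agent $v$. With conditional probability at least $1/2$ it has $\tau_v=2$, and then $v\in Z$. Hence $\mathbb P(\mathcal T)\le2\mathbb P(\mathcal H)$, which proves (6). We conclude that
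$$\mathbb E[g\,\mathbb 1_{\mathcal B}]\le2d^{-2}\,\mathbb P(\mathcal H)\le\varepsilon\,\mathbb E|n(w)\cap Z|/d.\qquad∎$$

### B. Proof of Lemma 6

Call a cell of $A_i$ *good* if at least $4M$ of its relays have $c_w<2^{i-1}/a$. Consider the following properties of an index $i$.

1. For all integers $M\le j\le a$, at most $(1+\varepsilon)j$ agents of $A_i$ have $c_v<j/a$.
2. For all integers $M\le j\le a$, at least $(1+3\varepsilon)j$ agents of $B_i$ have $c_w<j/a$.
3. At most a fraction $1/(2M)$ of the cells of $A_i$ are not good.

By (2), the count in property 1 has mean at most $j$. The count in property 2 has mean at least $(1+5\varepsilon)(j-1)\ge(1+4\varepsilon)j$. Chernoff bounds, summed over $j\ge M$, show that these two properties fail with probability exponentially small in $M$.

A cell of $A_i$ has $32Ma2^{-i}$ relays. Each has $c_w<2^{i-1}/a$ with probability at least $2^{i-1}/a-1/|I|\ge2^{i-2}/a$. The mean number of such relays is at least $8M$, so the cell is not good with probability at most $e^{-M}$. By Markov's inequality, property 3 fails with probability at most $2Me^{-M}$.

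For suitable $\gamma$ and $M_0$, all three properties therefore hold for all $i$ with probability at least $1-Le^{-\gamma M}$. Assume that they hold and that $|I\setminus Z|\le2LM$. We prove that $k:=|A_i\setminus Z|\le2M$ by induction on $i$.

By the induction hypothesis, the number of neighbors of a relay that never decide is at most
$$4LM+\sum_{l=i}^La2^{-l}\le a2^{1-i}.$$
So every relay with $c_w<2^{i-1}/a$ decides. An agent of a good cell can then remain undecided only if $c_v<1/(4M)$. Properties 1 and 3 give
$$k\le\frac a{2M}+(1+\varepsilon)\Big\lceil\frac a{4M}\Big\rceil\le\frac aM .$$

Suppose that $k>2M$. Each agent of $B_i$ ends with exactly $k$ undecided neighbors, so it decides if $c_w<1/k$. By property 2, at least $(1+3\varepsilon)\lfloor a/k\rfloor\ge(1+2\varepsilon)a/k$ agents of $B_i$ decide. Every $v\in A_i\setminus Z$ therefore has $c_v<k/((1+2\varepsilon)a)$. For $M_0$ large, property 1 gives
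$$k\le(1+\varepsilon)\Big\lceil\frac k{1+2\varepsilon}\Big\rceil<k,$$
a contradiction. ∎

### C. Proof of Theorem 1

**Source problem.** We use the gap form of the hardness of set cover [14]. For some constant $c_0>0$, given an instance of size $N_0$ and an integer $k_0\ge1$, it is NP-hard to distinguish whether $k_0$ sets suffice or more than $c_0k_0\ln N_0$ are needed.

Write the instance as a monotone formula, and substitute a copy of the formula on fresh variables for each variable. This standard self-improvement step (cf. [15]) squares the minimum number of true variables in a satisfying assignment. Hence, for some constant $c_1>0$, the following cases are NP-hard to distinguish, given a circuit with $N$ nodes, built from variables and binary AND and OR gates, and an integer $1\le k\le N$.

- YES: some satisfying assignment has at most $k$ true variables.
- NO: every satisfying assignment has more than $c_1k\ln^2N$ true variables.

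We may assume that $N$ is large. Implied constants below may depend on $\rho$.

**Construction.** Fix $\varepsilon$ as in Section VI with $1+8\varepsilon\le\rho$, and put
$$M=\lceil3\gamma^{-1}\ln N\rceil,\qquad L=64M/\varepsilon,\qquad t=N^8\,2^{L+2}LM^2/\varepsilon=N^{O(1)} .$$
The blocks of a stage of size $a$ contain $La=32M(2a)/\varepsilon$ agents, so they can serve as the input of a stage of size $2a$. A *chain* is a sequence of stages linked in this way. Its input is the input of its first stage, and its *output* is the union of the blocks of its last stage.

Give each node of the circuit its own chain. The chain of a variable starts at size $t$, and that of a gate starts at size $t^2$. Each chain ends at its first size that is at least $t^5$, except that the chain of the final gate ends at its first size that is at least $t^6$.

Let $s=32Mt^2/\varepsilon$ be the input size of a gate chain. We add groups of $8s^2$ *connectors* to $S_1$.

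- An AND gate has one group. It is joined completely to the input of the gate's chain and to the outputs of both predecessors.
- An OR gate has one group per predecessor. It is joined completely to the input of the gate's chain and to that predecessor's output.

The budget is $r=32kMt/\varepsilon$.

There are at most $16Ns^2$ connectors, each of degree at least $t^5$, so they add at most $\varepsilon$ to the load. An agent of $S_0$ is adjacent to at most one set $B_i$ and to the relays of at most two stages. The load is thus at most $1+8\varepsilon\le\min\{\rho,2\}$. The network has $n=O(t^6\log N)$ agents and minimum degree at least $t\ge n^{1/7}$. It can be built in polynomial time.

**YES case.** Control the chain inputs of the true variables, and spend any remaining budget arbitrarily. There are $O(N\log N)$ stages. With probability $1-o(1)$, all of the following hold.

- The implication of Lemma 6 holds in every stage.
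- Every group contains at least $s$ connectors with $c_w<1/(2s)$. The mean of this count is at least $2s$.
- The input of every gate chain contains at most $2LM$ agents with $c_v<1/s$. The mean of this count is at most $1$.

On this event, we claim that the output of every true node ends with at most $2LM$ undecided agents. For variables, apply Lemma 6 along the chain. For a true gate, argue by induction along the circuit. The connectors in one of its groups end with at most $s+4LM\le2s$ undecided neighbors, so at least $s$ of them decide. At most $2LM$ agents in the input of the gate's chain then stay undecided, and Lemma 6 applies along that chain.

In the last stage of the final gate, a block therefore contains at least $t^6-2M$ agents of $Z$. Each has degree at least $t^6$. Hence $\mathrm{OPT}\ge t^{12}/2$.

**NO case.** Fix any $X$ with $|X|=r$. Connectors are not counted as members of chains. Call a variable *true* if some agent of its chain is triggered, and evaluate the circuit on this assignment.

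The variables are independent. A variable whose chain contains $j$ controlled agents is true with probability at most $8j/t$. This follows from Lemma 1(b) if $j\le t/2$, and is trivial otherwise. The expected number of true variables is thus at most $8r/t=O(k\log N)$. Consider three exceptional events.

- The circuit is satisfied. By the Chernoff bound, this has probability at most $2^{-c_1\ln^2N}\le1/t$.
- Some agent of a gate chain is triggered. By Lemma 1(b), this has probability at most $8r/t^2$.
- Some connector has $\tau_w>t^5$. By (2), this has probability at most $16Ns^2/t^5$.

Their total probability is $O(N\log^2N/t)$. Suppose that none occurs.

We claim that no agent of $S_1$ with a neighbor in the chain of a false node ever decides. Otherwise, let $w$ be a first one to do so. Before $w$ decides, only controlled agents play $0$ in false chains. If $w$ belongs to a false chain, it must therefore be triggered, which is excluded.

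So $w$ is a connector. If all outputs adjacent to $w$ belonged to true nodes, its gate would be true, and $w$ would have no neighbor in a false chain. Thus $w$ is adjacent to the whole output of a false node. It then has at least $Lt^5-r\ge t^5\ge\tau_w$ undecided neighbors and cannot decide. This proves the claim.

In particular, only controlled agents play $0$ in the chain of the final gate, and so $|Z|=O(Nt^5\log N)$. Including the exceptional events, we obtain
$$F(X)\le n\cdot O(Nt^5\log N)+n^2\cdot O(N\log^2N/t)=O(Nt^{11}\log^4N).$$
Since $t\ge N^8$, the optima in the two cases differ by a factor $\Omega(t^{7/8}/\log^4N)$. For large $N$, this exceeds $n^{1/7}=O(t^{6/7}\log N)$. ∎
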